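# Recovering Causal Effects from Selection Bias: A Proof by Reversing a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Bareinboim and Tian (2015) characterized the causal effects that can be recovered from selection-biased data in Markovian models. The difficult half of their theorem is necessity, which they prove by treating four graphical configurations separately. We replace that analysis with one construction: a Markov chain whose initial bias reaches the outcome but is exactly erased by selection. Its verification needs only Bayes' rule and the identity $(1+\theta)(1-\theta)=1-\theta^2$. We also give a short, self-contained proof that their algorithm for semi-Markovian models is correct.

## Introduction

Causal questions usually concern a whole population, while the data often come from a part of it that was not chosen at random. If $S=1$ marks the units that enter the sample, the analyst sees $P(v\mid S=1)$ but wants $P_t(r)$, the distribution of outcomes $R$ when treatments $T$ are set to $t$. The effect is *recoverable* if the causal diagram and the first distribution determine the second.

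Without selection, this is the identification problem (Pearl 2000; Tian and Pearl 2002a; Huang and Valtorta 2006). With selection, Bareinboim, Tian, and Pearl (2014) determined which conditional distributions are recoverable. Bareinboim and Tian (2015) then settled the question for causal effects in models without latent confounders, and gave a sound algorithm, RC, for models with them. Later work studied the completeness of RC (Correa, Tian, and Bareinboim 2019), the constraints that survive selection (Armen and Evans 2018), and effects within the selected sub-population (Abouei, Mokhtarian, and Kiyavash 2024; Abouei et al. 2024).

To refute recoverability, one needs two models with the same positive distribution under selection and different effects. In the proof outlined by Bareinboim and Tian, a first model is parametrized through its causal mechanisms, and the parameters of a second, selection-free model are computed to match its data. Their supplement then shows that the effects differ in each of four arrangements of $S$ and the outcome. (Our comparison rests on the published outline; we have not seen the supplement.)

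We instead describe the population starting from the variable on which selection acts, moving against the arrows where necessary. The data and the effect can then be read off directly, and the causal mechanisms never have to be computed. This paper contains:

- A proof of the Markovian characterization (their Theorem 2) for arbitrary $T$ and $R$. It has no case analysis and no equations to solve, and it invokes no earlier recoverability result.
- A proof of the correctness of RC (their Theorem 3) from one telescoping product. Here the mechanism is the original one, and the gain is brevity and self-containment.

The ingredients are old. Restricting a counterexample to a subgraph and comparing with a selection-free model both appear in the original proof. Reversing a chain is the simplest case of Markov equivalence (Verma and Pearl 1990), and our selection rule is von Neumann's (1951) device for extracting a fair coin from a biased one. Armen and Evans (2018) already use Markov equivalence under selection, and they show that selection by one node amounts to conditioning on its parents. What we add is the combination of these ideas into a proof of necessity, which we have not seen elsewhere.

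## Models, Effects, and Recoverability

We work with structural causal models (Pearl 2000) over discrete observed variables $V=\{V_1,\dots,V_n\}$, with an acyclic diagram $G$. Each variable is generated as $V_i=f_i(Pa_i,U^i)$, where $Pa_i$ is its set of parents and $U^i$ is a set of unobserved variables. The unobserved variables are mutually independent, and $U^i$ and $U^j$ overlap only if $G$ has the edge $V_i\leftrightarrow V_j$. The action $do(t)$ replaces the equations of $T$ by constants.

The diagram $G_s$ adds a binary node $S$ with parents in $V$, no children, and its own independent noise. Thus

$$P(v,S=1)=P(S=1\mid pa_S)\,P(v). \tag{1}$$

Fix disjoint sets $T,R\subseteq V$. Write $G_H$ for the subgraph induced by $H$, and count every node among its own ancestors. Throughout,

$$A=An(S)\cap V,\qquad D=An(R)_{G_{V\setminus T}}.$$

**Definition 1 (Recoverability).** *The effect $P_t(r)$ is recoverable if any two models compatible with $G_s$ that have the same strictly positive distribution $P(v\mid S=1)$ also have the same $P_t(r)$.*

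A model is *Markovian* if its diagram has no bidirected edges. Each variable is then drawn from its *mechanism* $P(v_i\mid pa_i)$ using fresh noise. Every parent of a node of $D$ lies in $D\cup T$, so

$$P_t(r)=\sum_{D\setminus R}\ \prod_{V_i\in D}P(v_i\mid pa_i). \tag{2}$$

Conversely, any positive mechanisms define a Markovian model: let $U^i$ hold one independent draw for each value of $Pa_i$, and let $f_i$ look up the appropriate draw. This $f_i$ depends on every parent, so the model induces exactly the given diagram even if a mechanism ignores some parents.

## Recoverability in Markovian Models

Consider first the diagram $Z\to S$, where $Z\in\{-1,1\}$ has mean $\theta\in(-1,1)$. Select a unit when $Z$ disagrees with an independent copy of itself, which happens with probability $(1-\theta z)/2$. Then

$$P(z,S=1)=\frac{1+\theta z}{2}\cdot\frac{1-\theta z}{2}=\frac{1-\theta^2}{4}.$$

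The sample shows a fair coin whatever $\theta$ is. The general proof passes this invisible bias along a path to the outcome.

**Theorem 1 (Bareinboim and Tian 2015, Theorem 2).** *In a Markovian diagram, $P_t(r)$ is recoverable if and only if $D\cap A=\emptyset$. In that case*

$$P_t(r)=\sum_{D\setminus R}\ \prod_{V_i\in D}P(v_i\mid pa_i,S=1). \tag{3}$$

*Proof.* **(if)** For $V_i\notin A$, both $S$ and $Pa_i$ are functions of unobserved variables outside $U^i$. Hence $U^i$ is independent of $(Pa_i,S)$, and $P(v_i\mid pa_i,S=1)=P(v_i\mid pa_i)$. Substituting in (2) gives (3).

**(only if)** Suppose $D\cap A\neq\emptyset$, and let $W$ be its last node in a topological order. Take a directed path from $W$ to $S$, and a directed path inside $D$ from $W$ to some $Y\in R$. Any other common node would be a later member of $D\cap A$. The two therefore form a path with distinct nodes,

$$S\leftarrow Z_0\leftarrow\cdots\leftarrow Z_k\to\cdots\to Z_m,\qquad Z_k=W,\quad Z_m=Y,\quad 0\le k\le m. \tag{4}$$

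Let the variables of $V$ take values $\pm1$. Fix $\rho\in(0,1)$, and for $\theta\in(-1,1)$ define a distribution $P^\theta$ as follows. Give $Z_0$ mean $\theta$. Obtain each further $Z_i$ by multiplying $Z_{i-1}$ by an independent sign of mean $\rho$. Make all other variables of $V$ independent fair signs, and select with probability $(1-\theta z_0)/2$.

*This distribution comes from a model for $G_s$.* Apply Bayes' rule, $P^\theta(z_{i-1})P^\theta(z_i\mid z_{i-1})=P^\theta(z_{i-1}\mid z_i)P^\theta(z_i)$, for $i=1,\dots,k$ in turn. The law of the chain becomes

$$P^\theta(z_0,\dots,z_m)=P^\theta(z_k)\prod_{i<k}P^\theta(z_i\mid z_{i+1})\prod_{i>k}P^\theta(z_i\mid z_{i-1}). \tag{5}$$

These factors follow the arrows of (4). Together with the fair signs and the selection rule, they are the mechanisms of a model $M_\theta$.

*The data do not depend on $\theta$.* By construction, $P^\theta(v)=(1+\theta z_0)P^0(v)$. Hence

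$$P^\theta(v,S=1)=\frac{(1+\theta z_0)(1-\theta z_0)}{2}\,P^0(v)=\frac{1-\theta^2}{2}\,P^0(v),$$

and so $P^\theta(v\mid S=1)=P^0(v)>0$.

*The effect depends on $\theta$.* The nodes $Z_k,\dots,Z_m$ lie in $D$, hence outside $T$, and their mechanisms in (5) involve no other variables. So $do(t)$ leaves their law unchanged, and

$$E^\theta[Y\mid do(t)]=E^\theta[Z_m]=\theta\rho^m. \tag{6}$$

Thus $M_0$ and $M_{1/2}$ give the same positive data but different distributions of $R$ under $do(t)$. ∎

As an illustration, take the diagram with edges $W\to X\to Y$, $W\to Y$ and $X\to S$, and the effect $P_x(y)$. The path (4) is $S\leftarrow X\leftarrow W\to Y$. Every $M_\theta$ produces the data $(1+\rho xw)(1+\rho wy)/8$, whereas $P_x(y)=(1+\theta\rho^2y)/2$. The treatment lies on the branch leading to $S$, and this needs no separate argument.

The use of binary variables and of a single outcome $Y$ loses nothing.

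**Individual values.** End the second path at its first node in $R$. The nodes $Z_0,\dots,Z_{k-1}$ lie in $A$ and come after $W$, so they are outside $D$ and hence outside $R$. All outcomes other than $Y$ are then independent fair signs, and
$$P^\theta_t(r)=2^{-|R|}(1+\theta\rho^m y).$$
Recoverability therefore fails at every pair $(t,r)$.

**Larger ranges.** Given ranges with at least two values each, split every range into two nonempty blocks labelled $\pm1$. Run the construction on the labels, and draw each value within its block from a fixed positive distribution. This multiplies $P(v\mid S=1)$ and $P_t(r)$ by positive factors free of $\theta$.

Taking $T=Pa_i$ and $R=\{V_i\}$ also gives Lemma 1 of the original paper, which was derived there from the theorem of Bareinboim, Tian, and Pearl (2014).

**Corollary 1.** *In a Markovian diagram, $P(v_i\mid pa_i)$ is recoverable if and only if $V_i\notin A$.*

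## Recoverability in Semi-Markovian Models

We now allow bidirected edges within $V$, and assume $P(v\mid S=1)>0$. The *c-components* of $G_H$ are its connected components under bidirected edges. Following Tian and Pearl (2002a), let

$$Q[H](v)=P_{v\setminus h}(h)=P\big(f_i(pa_i,U^i)=v_i\text{ for all }V_i\in H\big),$$

where $v$ is fixed and only the unobserved variables are random. Then $Q[\emptyset]=1$ and $Q[H]\ge Q[V]=P(v)>0$. Two rules follow from the definition.

**(a)** If $N\subseteq H$ has no child in $H\setminus N$, then $\sum_N Q[H]=Q[H\setminus N]$. Indeed, the equations of $H\setminus N$ do not involve $N$. By acyclicity, for each value of the unobserved variables exactly one value of $N$ satisfies the equations of $N$.

**(b)** If $H$ and $H'$ are disjoint and no bidirected edge joins them, then $Q[H\cup H']=Q[H]\,Q[H']$. Indeed, the two events depend on disjoint sets of independent variables.

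Call $F$ a *weighting* of $Q[H]$ if $F=g\,Q[H]$ for a positive function $g$ of the values of $A$ alone. By (1), $P(v\mid S=1)$ is a weighting of $Q[V]$. Number the variables in a topological order with $A$ first, which is possible because $A$ contains its own ancestors. Write $H_{>i}=\{V_j\in H:j>i\}$, and similarly for the other inequalities.

The next identity is a form of the decomposition of Tian and Pearl (2002b). The case $C\cap A=\emptyset$ is Lemma 3 of Bareinboim and Tian, and the general ratio corresponds to the s-component factors of Abouei et al. (2024).

**Lemma 1.** *If $F$ is a weighting of $Q[H]$ and $C$ is a c-component of $G_H$, then*

$$\prod_{V_i\in C\setminus A}\frac{\sum_{H_{>i}}F}{\sum_{H_{\ge i}}F}=\frac{Q[C]}{Q[C\cap A]}. \tag{7}$$

*Proof.* For $V_i\notin A$, no summed variable lies in $A$, so $g$ cancels. By (a), the $i$-th ratio is $Q[H_{\le i}]/Q[H_{<i}]$. By (b), this equals $Q[C_{\le i}]/Q[C_{<i}]$. The product telescopes. ∎

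We now state RC, and the routine Identify that it calls (Huang and Valtorta 2006), in this notation. The target $B$ is a set for which $G_B$ is a single c-component. RC never removes a node of $A$, so $A$ remains the set of observed ancestors of $S$ in each of its calls.

> **RC**$(B,F,H)$
> 1. Let $H'=An(B)_{G_H}\cup A$. If $H'\ne H$, return RC$(B,\sum_{H\setminus H'}F,\,H')$.
> 2. List the c-components $C_j$ of $G_H$ that are disjoint from $A$, and compute each $Q[C_j]$ by (7).
> 3. If the list is empty, return FAIL.
> 4. If $B\subseteq C_j$ for some $j$, return Identify$(B,C_j,Q[C_j])$.
> 5. Return RC$(B,\,F/\prod_jQ[C_j],\,H\setminus\bigcup_jC_j)$.
>
> **Identify**$(B,C,F)$
> 1. Let $C'=An(B)_{G_C}$ and $F'=\sum_{C\setminus C'}F$.
> 2. If $C'=B$, return $F'$. Otherwise, if $C'=C$, return FAIL.
> 3. Let $C''$ be the c-component of $G_{C'}$ containing $B$. Compute $Q[C'']$ from $F'$ by (7), and return Identify$(B,C'',Q[C''])$.

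**Theorem 2 (Bareinboim and Tian 2015, Theorem 3).** *The call RC$(B,P(v\mid S=1),V)$ terminates, and any expression it returns equals $Q[B]$. If it returns an expression for every c-component $D_j$ of $G_D$, then $P_t(r)$ is recoverable as*

$$P_t(r)=\sum_{D\setminus R}\ \prod_j Q[D_j]. \tag{8}$$

*Proof.* We show that in every call of RC, $F$ is a weighting of $Q[H]$. This holds initially. Step 1 preserves it by (a), since the summed variables lie outside $A$ and have no child in $H'$. Step 2 is valid by Lemma 1, since $C_j\cap A=\emptyset$. Step 5 then preserves it by (b).

Identify is entered with $F=Q[C]$ and $C\cap A=\emptyset$. Rule (a) gives $F'=Q[C']$, and Lemma 1 gives the same two conditions for the next call. Any returned expression therefore equals $Q[B]$. Each routine recurses on a strictly smaller set, so both terminate.

Finally, $P_t(r)$ is a marginal of $Q[V\setminus T]$. Rule (a) sums out the variables of $(V\setminus T)\setminus D$, and rule (b) factors $Q[D]$. This gives (8). ∎

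Like the original, Theorem 2 gives only a sufficient condition, and Lemma 1 shows that the converse is false. Consider the diagram with edges

$$Z\to X\to Y,\qquad W_1\to S\leftarrow W_2,\qquad Y\leftrightarrow Z\leftrightarrow W_1,\qquad X\leftrightarrow W_2 .$$

Every node is an ancestor of $Y$ or $S$, and both c-components meet $A=\{W_1,W_2\}$. So RC fails on $Q[Y]=P_x(y)$. Now apply (7) to $C=\{W_1,Z,Y\}$ and sum over $z$. Rules (a) and (b) give

$$\sum_z P(z\mid w_1,w_2,S=1)\,P(y\mid w_1,w_2,z,x,S=1)=\frac{Q[\{W_1,Y\}]}{Q[\{W_1\}]}=P_x(y).$$

The effect is recoverable. The completeness of RC reported by Correa, Tian, and Bareinboim (2019) therefore cannot hold for the procedure exactly as printed in 2015. None of our proofs uses that result.

## Conclusions

In a Markovian model, a single path accounts for every failure of recoverability. If a node reaches the selection variable, and also reaches an outcome while avoiding the treatments, then a bias can be planted at a parent of $S$. That bias travels to the outcome, and selection removes every trace of it from the data. If no such node exists, selection leaves all the relevant mechanisms unchanged. With latent confounders, the correctness of RC rests on one telescoping identity. We do not give a complete criterion for that setting.
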